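\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand\cA{{\cal A}}
\newcommand\cE{{\cal E}}
\newcommand\cF{{\cal F}}
\newcommand\cG{{\cal G}}
\newcommand\cL{{\cal L}}
\newcommand\cN{{\cal N}}
\newcommand\cW{{\cal W}}
\newcommand\bbr{{\mathbb R}}
\newcommand\E{{\bf E}}
\renewcommand\P{{\bf P}}
\newcommand\Q{{\bf Q}}
\newcommand\M{{\bf M}}
\newcommand\I{{\bf I}}
\newcommand\Chi{{\bf 1}}
\renewcommand\d{\mathrm{d}}
\newcommand\HS{{\rm HS}}
\newcommand\op{{\rm op}}
\newcommand\TV{{\rm TV}}
\numberwithin{equation}{section}

\begin{document}
\title{Variance stabilization for ergodic diffusion processes.\\
{\Large Gaussian shift equivalence and the threshold $1/4$.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
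\maketitle

\begin{abstract}
Let the drift $S$ of a scalar ergodic diffusion range over a Sobolev ellipsoid of order $k$.
We ask whether observing the path is globally asymptotically equivalent to observing a fixed
transform $\Phi(S)$ in white noise of known constant level. It is proved that such a transform
exists if and only if $k>1/4$. It is obtained as an isometric embedding of the Fisher metric.
A transform depending on the observation time exists for every $k>0$.
\end{abstract}

\section{Introduction}

This paper concerns nonparametric inference on the drift $S$ of the ergodic process
\begin{equation}\label{1.1}
\d y_t=S(y_t)\,\d t+\d w_t\,,\quad 0\le t\le T\,,
\end{equation}
where $w$ is a standard Wiener process and $y_0$ is a fixed number.
Galtchouk and Pergamenshchikov \cite{GaPe} study the quadratic risk in this model by
converting the path, through sequential kernel estimators, into a Gaussian regression.
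The noise variance of that regression at a point $x$ is nearly proportional to $1/q_S(x)$,
where $q_S$ is the ergodic density. It is estimated from an initial piece of the path, and it
enters their Pinsker constant through $\int 1/q_S$.

We ask whether this dependence of the noise on the unknown function can be removed.
Is there one map $\Phi$ for which \eqref{1.1} is asymptotically equivalent, in Le Cam's sense
and over the whole functional class, to the Gaussian shift
\begin{equation}\label{1.2}
\d Z_x=\Phi(S)(x)\,\d x+T^{-1/2}\,\d B_x\,,\quad 0\le x\le 1\,,
\end{equation}
where $B$ is a standard Wiener process?

Such maps are known in a number of models. The map is the identity for Gaussian regression
\cite{BrLo}, the square root for density estimation \cite{Nu} and for small noise diffusions
\cite{GeLaNu}, and the logarithm for spectral densities \cite{GoNuZh}; see also \cite{GrNu}.
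For regression and density estimation the critical H\"older smoothness is $1/2$ \cite{BrZh}.

For the model \eqref{1.1} the closest results are those of Dalalyan and Rei\ss.
In \cite{DaRe1} they prove equivalence with a Gaussian shift on shrinking neighbourhoods of a
known drift, and global equivalence with a compound experiment. In \cite{DaRe2} they obtain,
for H\"older smoothness above $1/2$, global equivalence with a regression whose variances
depend on $S$. They remark there, referring to \cite{DeHo}, that the absence of a variance
stabilizing transform prevents a global result for the Gaussian shift, even in dimension one.
Indeed, $h\mapsto\sqrt{q_S}\,h$ is not the differential of any map, because its derivative
in $S$ is not symmetric.

However, only the norm of the differential matters, and the norm can be adjusted by spiralling
in extra dimensions. For example,
$$
\bigl|\d\bigl(\epsilon\sqrt q\,e^{\mathrm{i}S/\epsilon}\bigr)\bigr|^2
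=q\,(\d S)^2+\epsilon^2(\d\sqrt q)^2\,.
$$
This is the device of Nash's $C^1$ embedding theorem \cite{Na}. We carry out his iteration in
infinite dimension, matching the scales of the spirals to the observation time, and obtain
\eqref{1.2} for Sobolev smoothness $k>1/4$. For $k\le1/4$ we prove that the curvature of the
Fisher metric excludes every map $\Phi$.

Section 2 defines the experiments and states the theorems. Section 3 compares the diffusion
with Gaussian experiments locally, by a sequential procedure. The transform is constructed in
Section 4, and the impossibility result is proved in Section 5. Auxiliary statements are
proved in the Appendix.

\section{Main results}

Let $S_0$ be a known Lipschitz function on $\bbr$ such that
\begin{equation}\label{2.1}
\limsup_{|x|\to\infty}\,S_0(x)\,{\rm sign}(x)<0\,.
\end{equation}
The drift is unknown on a bounded interval and equals $S_0$ elsewhere. After a linear change
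of space and time this interval is $[0,1]$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the scalar
product and norm of $\cL_2=\cL_2[0,1]$, and let $(\phi_j)_{j\ge1}$ be the trigonometric basis.
Elements of $\cL_2$ are extended to $\bbr$ by zero. For real $k>0$ and $r>0$ we set
\begin{equation}\label{2.2}
W=W^k_r=\{S_0+f\,:\,\|f\|^2_k\le r\}\,,\qquad
\|f\|^2_s=\sum_{j\ge1}j^{2s}(f,\phi_j)^2\,.
\end{equation}
This set is convex, and compact for the $\cL_2$ distance. For $S\in W$, equation \eqref{1.1}
has a nonexplosive weak solution, unique in law (see \cite[Section 5.5]{KaSh}). We denote its
law by $\P_S$. Its ergodic density is
\begin{equation}\label{2.3}
q_S(x)=\frac{\exp\{2\int_0^xS\}}{\int_\bbr\exp\{2\int_0^uS\}\,\d u}\,.
\end{equation}

For experiments $\cE=(\P_S)$ and $\cF=(\Q_S)$ with the same parameter set, put
$$
\delta(\cE,\cF)=\inf_\Pi\sup_S\|\Pi\P_S-\Q_S\|_\TV\,,\qquad
\Delta(\cE,\cF)=\max\{\delta(\cE,\cF),\delta(\cF,\cE)\}\,,
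$$
where $\Pi$ runs over Markov kernels and $\|\cdot\|_\TV$ is the supremum over events.
Let $\cE_T$ be the experiment \eqref{1.1} with $S\in W$. For a map $\Phi:W\to\cL_2$, let
$\cG_T(\Phi)$ be the experiment \eqref{1.2}.

\begin{theorem}\label{Th.1}
Let $k>1/4$. There is a map $\Phi:W^k_r\to\cL_2$, not depending on $T$, such that
\begin{equation}\label{2.4}
\lim_{T\to\infty}\Delta(\cE_T,\cG_T(\Phi))=0\,.
\end{equation}
This map is continuously differentiable on $W^k_r$, and
\begin{equation}\label{2.5}
\|D\Phi(S)h\|^2=\int_0^1h^2(x)\,q_S(x)\,\d x\,.
\end{equation}
\end{theorem}

The restriction on $k$ cannot be weakened, even if no regularity is required of the map.

\begin{theorem}\label{Th.2}
Let $0<k\le1/4$. For every map $\Phi:W^k_r\to\cL_2$,
$$
\liminf_{T\to\infty}\Delta(\cE_T,\cG_T(\Phi))>0\,.
$$
\end{theorem}

The next result shows that the diffusion remains close to a Gaussian shift below the threshold.
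What fails there is the existence of a single signal valid for all $T$.

\begin{theorem}\label{Th.3}
For every $k>0$ there are maps $\Phi_T:W^k_r\to\cL_2$ such that
$\Delta(\cE_T,\cG_T(\Phi_T))\to0$ as $T\to\infty$.
\end{theorem}

\begin{remark}
By \eqref{2.4}, any procedure in one model has a counterpart in the other with asymptotically
the same risk, uniformly over $W^k_r$ and over losses with values in $[0,1]$.
Equivalence passes to subsets. Hence the same $\Phi$ serves all $W^{k'}_{r'}$ with $k'\ge k$ and
$r'\le r$, as adaptive estimation requires. The construction gives neither a closed formula
for $\Phi$ nor a rate in \eqref{2.4}.
\end{remark}

\begin{remark}
The threshold is the same for H\"older balls centred at $S_0$. A ball of order above $1/4$ lies
in some $W^k_r$ with $1/4<k<1/2$. The proof of Theorem~\ref{Th.2} uses only drifts from a ball
of order $1/4$ and of arbitrarily small radius.
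\end{remark}

The value $1/4$ can be explained as follows. At frequency $m$ the class contains a cube of
dimension $m$ and diameter about $m^{-k}$, on which the diffusion experiment is practically
flat. Geodesics of the Fisher metric leave the cube and shorten its diagonals by a fraction of
order $m^{-2k}$. A fixed map must shorten them too. This is statistically detectable when
$m^{-2k}$ is at least of order $m^{-1/2}$.

Throughout, $c$ and $C$ are positive constants independent of $T$ and of the drift,
$|\cdot|_\infty$ is the supremum norm on $[0,1]$, and $P_n$ is the projection onto the span of
$\phi_1,\ldots,\phi_n$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\op$ and
$\|\cdot\|_\HS$. We use two standard facts. A Gaussian shift experiment is determined, up to
equivalence, by the distances between its signals, so $\Phi$ may take values in any separable
Hilbert space. In unit noise, signals at distance $x$ give laws at total variation distance
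\begin{equation}\label{2.6}
\vartheta(x)=\P(|\cN(0,1)|\le x/2)\le x\,.
\end{equation}

\section{Sequential procedure}

Put $\psi_S=\sqrt{q_S}$ and $\Psi_S=\psi_S-\psi_S(0)$, and denote derivatives in $x$ by a dot.
On $[0,1]$ we have $c\le q_S\le C$ and $\dot\psi_S=S\psi_S$. Thus $q_S$ and $\psi_S$ are
H\"older of order $1/2$ there, uniformly over $W$. Since $S=S_0$ outside $[0,1]$, there are
$c_\pm>0$, independent of $S$, such that
\begin{equation}\label{3.1}
\M(\psi_S^2)=1\,,\quad\mbox{where}\quad \M(f)=c_-f(0)+\int_0^1f+c_+f(1)\,.
\end{equation}
Let $d(S,\bar S)=\sup_{0\le x\le 1}|\int_0^x(S-\bar S)|$. Uniformly over $W$,
\begin{equation}\label{3.2}
d(S,\bar S)\asymp|q_S-q_{\bar S}|_\infty\asymp|\psi_S-\psi_{\bar S}|_\infty
\asymp|\Psi_S-\Psi_{\bar S}|_\infty\,.
\end{equation}
The first two relations follow from \eqref{2.3}. For the last one, note that
$\psi_S-\psi_{\bar S}$ has a zero in $[0,1]$ by \eqref{3.1}.

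We work on the neighbourhoods
$$
U_T(\bar S)=\{S\in W:\,d(S,\bar S)\le\rho_T\}\,,\qquad\rho_T=T^{-1/2}\ln^4T\,.
$$
Integration by parts gives $\|S-\bar S\|_{-1}\le Cd(S,\bar S)$. Interpolating between
$\|\cdot\|_{-1}$ and $\|\cdot\|_k$, we get on $U_T(\bar S)$
\begin{equation}\label{3.3}
\|S-\bar S\|\le\varepsilon_T:=C\rho_T^{k/(k+1)}\,,\qquad\mbox{and}\qquad
\sqrt T\,\rho_T\,\varepsilon_T\to0\,.
\end{equation}
We write $\delta_{\bar S}$ and $\Delta_{\bar S}$ for $\delta$ and $\Delta$ computed with the
parameter set $U_T(\bar S)$.

Let $\ell_t(x)$ be the jointly continuous local time of $y$. Since
$\int_0^Th^2(y_t)\d t=\int h^2\ell_T<\infty$ for $h\in\cL_2$, the laws $\P_S$ on $[0,T]$ are
mutually equivalent, with Girsanov densities. The following bounds are proved in
Appendix~\ref{A.1}.

\begin{proposition}\label{Pr.lt}
Let $e_T=\ell_T/T-q_S$. For $T\ge1$, $S\in W$ and $x,x'\in[0,1]$,
$$
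\E_S(e_T(x)-e_T(x'))^4\le C|x-x'|^2T^{-2}\,,\qquad \E_S|e_T|^4_\infty\le CT^{-2}\,.
$$
\end{proposition}

For a positive continuous function $H$ on $[0,1]$, let $\cW(H)$ be the experiment
$\d Z_x=\sqrt H\,(S-\bar S)\,\d x+\d B_x$. The next result is a version of the local theorem of
\cite{DaRe1} valid for every $k>0$. One half of its proof is the sequential scheme of
\cite{GaPe} with cells of zero width; the resulting white noise is of the kind used in
\cite{AiHuSh}. The other half is the completion of the design from \cite{DaRe1}.

\begin{proposition}\label{Pr.loc}
As $T\to\infty$, $\ \sup_{\bar S\in W}\Delta_{\bar S}(\cE_T,\cW(Tq_{\bar S}))\to0$.
\end{proposition}

\begin{proof}
Put $H_\pm=T(q_{\bar S}\pm C_1\rho_T)$ and
$$
\Gamma=\{H_-(x)<\ell_T(x)<H_+(x)\ \mbox{ for all }x\in[0,1]\}\,.
$$
For $C_1$ large, \eqref{3.2} and Proposition~\ref{Pr.lt} give $\P_S(\Gamma)\to1$ uniformly in
$\bar S\in W$ and $S\in U_T(\bar S)$. By \eqref{2.6} and \eqref{3.3},
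$$
\Delta_{\bar S}(\cW(H_\pm),\cW(Tq_{\bar S}))\le C\sqrt T\rho_T\varepsilon_T\to0\,.
$$
It therefore suffices to bound $\delta_{\bar S}(\cE_T,\cW(H_-))$ and
$\delta_{\bar S}(\cW(H_+),\cE_T)$ by $\sup_{S\in U_T(\bar S)}\P_S(\Gamma^c)$.

For the first bound we collect observations at each level $x$ until the local time there
reaches $H_-(x)$. For $f\in\cL_2$ let
$$
N_t(f)=\int_0^tf(y_s)\,\Chi_{\{\ell_s(y_s)<H_-(y_s)\}}\,(\d y_s-\bar S(y_s)\d s)\,.
$$
Proposition~\ref{Pr.lt} implies $\ell_\infty=\infty$ on $[0,1]$. The time dependent occupation
formula \cite[Ch.~VI, \S1]{ReYo} then gives, for integrable $g$ supported in $[0,1]$,
$$
\int_0^\infty g(y_s)\,\Chi_{\{\ell_s(y_s)<H_-(y_s)\}}\,\d s=\int_0^1g\,H_-\,.
$$
So $N_\infty(f)-\int f(S-\bar S)H_-$ is the terminal value of a continuous martingale whose
total quadratic variation is the constant $\int f^2H_-$. It is therefore centred Gaussian with
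this variance. By linearity in $f$, the variables $N_\infty(\phi_j/\sqrt{H_-})$, $j\ge1$, have
the joint law of the Fourier coefficients of the observation in $\cW(H_-)$. On $\Gamma$ they
equal the statistics $N_T(\phi_j/\sqrt{H_-})$. This proves the first bound.

For the second, let
$$
\tau=T\wedge\inf\{t:\,\ell_t(x)\ge H_+(x)\mbox{ for some }x\in[0,1]\}\,.
$$
Suppose we observe $(y_t)_{t\le\tau}$ and then
$\d Z_x=\sqrt{H_+-\ell_\tau}\,(S-\bar S)\d x+\d B_x$ with an independent $B$. The likelihood
ratio of $\bar S+h$ to $\bar S$ is $\exp\{N(h)-\frac12\int h^2H_+\}$, where
$$
N(h)=\int_0^\tau h(y_t)(\d y_t-\bar S(y_t)\d t)+\int_0^1h\sqrt{H_+-\ell_\tau}\,\d Z\,.
$$
Since $\int_0^\tau h^2(y_t)\d t\le\int h^2H_+$, this exponential has mean one under $\bar S$ for
every $h\in\cL_2$. Hence $N$ is a centred Gaussian linear process with variance $\int h^2H_+$,
and the experiment is equivalent to $\cW(H_+)$. On $\Gamma$ we have $\tau=T$, so the whole
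path is observed.
\end{proof}

Next we choose coordinates in which the Fisher information differs from the identity by a
Hilbert--Schmidt operator. Set
$$
\theta(S)=\dot\psi_S=S\psi_S\in\cL_2\,.
$$
This is a smooth function of $S$, with differential bounded on $W$. By \eqref{3.2} it is
injective, so it maps $W$ homeomorphically onto a compact set $\Theta$. We identify functions
on $W$ with functions on $\Theta$. For $v\in\cL_2$ put
\begin{equation}\label{3.4}
V_Sv(x)=\int_0^xv-\frac{\M(\psi_S\int_0^\cdot v)}{\M(\psi_S)}\,,\qquad
\Lambda_Sv=v-S\,V_Sv\,,\qquad G_S=\Lambda_S^*\Lambda_S\,.
\end{equation}
Thus $V_Sv$ is the primitive $\varphi$ of $v$ with $\M(\psi_S\varphi)=0$.

The derivative of $\psi_S$ in a direction $h$ is $\psi_Su$, where $\dot u=h$ and $\M(q_Su)=0$.
Hence $v=D\theta(S)h=\psi_S(h+Su)$ satisfies $V_Sv=\psi_Su$, and
\begin{equation}\label{3.5}
\Lambda_S\,D\theta(S)h=\psi_Sh\,.
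\end{equation}
Every $v\in\cL_2$ arises in this way: take $u=V_Sv/\psi_S$. It follows that there is
$0<\gamma\le1/2$ with $G_S\ge2\gamma I$ for all $S\in W$.

The operator $V_S$ has a bounded kernel, which depends continuously on $S$ in the supremum
norm. Consequently
\begin{equation}\label{3.6}
S\mapsto Q_S:=G_S-I\quad\mbox{is continuous for the norm }\|\cdot\|_\HS\,.
\end{equation}

For a bounded operator $G\ge\gamma I$, let $\cN_T(G)$ be the Gaussian shift with signal
$G^{1/2}\theta(S)$ and noise level $T^{-1/2}$. Take $S\in U_T(\bar S)$ and put
$\varphi=\psi_S-\psi_{\bar S}$. By \eqref{3.1},
$\M(\psi_{\bar S}\varphi)=-\M(\varphi^2)/2$, so
$V_{\bar S}(\theta(S)-\theta(\bar S))=\varphi+O(\rho_T^2)$. Moreover,
$\theta(S)-\theta(\bar S)-\bar S\varphi=\psi_S(S-\bar S)$. Therefore
$$
\|\Lambda_{\bar S}(\theta(S)-\theta(\bar S))-\psi_{\bar S}(S-\bar S)\|
\le C\rho_T\varepsilon_T=o(T^{-1/2})\,,
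$$
and Proposition~\ref{Pr.loc} yields
\begin{equation}\label{3.7}
\lim_{T\to\infty}\,\sup_{\bar S\in W}\Delta_{\bar S}(\cE_T,\cN_T(G_{\bar S}))=0\,.
\end{equation}

Finally, we pass from local to global comparisons without setting any observations aside.
Call a family of experiments $(\cF_T)$ on $W$ {\it regular} if, for $F_S=q_S$ or for
$F_S=\Psi_S$, it admits estimators $\hat F$ whose errors $e=\hat F-F_S$ satisfy
\begin{equation}\label{3.8}
\E_S\,e^2(0)\le C/T\,,\qquad\E_S(e(x)-e(x'))^2\le C|x-x'|/T\,.
\end{equation}
By Proposition~\ref{Pr.lt}, $(\cE_T)$ is regular. The following lemma, proved in
Appendix~\ref{A.2}, adapts Le Cam's patching of local kernels \cite{LC}.

\begin{lemma}\label{Le.patch}
If $(\cF_T)$ is regular, then for any experiments $\cF'_T$ on $W$,
$$
\delta(\cF_T,\cF'_T)\le\sup_{\bar S\in W}\delta_{\bar S}(\cF_T,\cF'_T)+o(1)\,.
$$
\end{lemma}

\section{Upper bound}

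\subsection{Time dependent transform}

An {\it elementary pair} $(\alpha,\nu)$ consists, for some $n$, of a smooth compactly supported
real function $\alpha$ of the first $n$ Fourier coefficients of $\theta$ and a unit vector
$\nu\in P_n\cL_2$. Its {\it twist} of scale $\epsilon>0$ is
$$
f(\theta)=\epsilon\,\alpha(\theta)\exp\{\mathrm{i}(\nu,\theta)/\epsilon\}\in{\mathbb C}=\bbr^2\,.
$$
Differentiation gives
\begin{equation}\label{4.1}
Df^*Df=\alpha^2\,\nu\otimes\nu+\epsilon^2\,\nabla\alpha\otimes\nabla\alpha\,.
\end{equation}
We call $s(f)=\sup|\alpha|+\epsilon\sqrt n\,\sup\|\nabla\alpha\|$ the {\it size} of the twist.

\begin{proposition}\label{Pr.tw}
Let $A$ be a bounded positive operator with $A^2\ge\gamma I$, and let $f_1,f_2,\ldots$ be
twists. Put
\begin{equation}\label{4.2}
\Phi^{j}=(A\theta,f_1(\theta),\ldots,f_j(\theta))\,,\qquad
R_j=G-A^2-\sum_{i\le j}Df_i^*Df_i\,.
\end{equation}
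Then, for each $j$,
\begin{align}
\limsup_{T\to\infty}\Delta(\cE_T,\cG_T(\Phi^{j}))&\le2\gamma^{-1}\sup_\Theta\|R_j\|_\HS\,,
\label{4.3}\\
\sup_{T>0}\Delta(\cG_T(\Phi^{j}),\cG_T(\Phi^{j+1}))&\le\gamma^{-1/2}s(f_{j+1})\,.\label{4.4}
\end{align}
\end{proposition}

\begin{proof}
Write $f=(f_1,\ldots,f_j)$. In $\cG_T(\Phi^{j})$ we observe the Fourier coefficients of
$X=\theta+T^{-1/2}A^{-1}\xi$ and the vector $Y=f(\theta)+T^{-1/2}\zeta$. Here $\xi$ is a white
noise and $\zeta$ is an independent standard normal vector. The statistic
$(X,\Chi_{[0,x]})$ estimates $\Psi_S(x)$ and satisfies \eqref{3.8}. So this family is regular.

Fix $\bar S$ and let $\bar\theta=\theta(\bar S)$ and $g(\theta)=f(\theta)-Df(\bar\theta)\theta$.
Replacing $Y$ by
$$
Y-g(X)=Df(\bar\theta)\theta+T^{-1/2}\zeta+g(\theta)-g(X)
$$
is an invertible change of the data. The function $g$ depends on finitely many coordinates,
has bounded second derivatives, and $Dg(\bar\theta)=0$. Hence on $U_T(\bar S)$
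$$
\sqrt T\,\E|g(X)-g(\theta)|\le C_f(\|\theta-\bar\theta\|+T^{-1/2})\to0\,,
$$
uniformly in $\bar S$. Applying \eqref{2.6} conditionally on $X$, we may drop the term
$g(\theta)-g(X)$. What remains is a linear Gaussian shift equivalent to $\cN_T(G')$, where
$G'=A^2+Df(\bar\theta)^*Df(\bar\theta)$.

Let $G=G_{\bar S}$. Both $\cN_T(G)$ and $\cN_T(G')$ amount to observing $\sqrt T\theta$ plus
centred Gaussian noise, with covariances $G^{-1}$ and $(G')^{-1}$ respectively. The
Kullback--Leibler divergence between these noises is
$\frac12\sum(\lambda_i-\ln(1+\lambda_i))$, where $\lambda_i$ are the eigenvalues of
$G^{-1/2}(G'-G)G^{-1/2}$. Their total variation distance is thus at most
$$
2\Bigl(\sum\lambda_i^2\Bigr)^{1/2}\le2\gamma^{-1}\|G-G'\|_\HS
=2\gamma^{-1}\|R_j(\bar\theta)\|_\HS\,.
$$
Indeed, this follows from Pinsker's inequality if $\sum\lambda_i^2\le1/4$, and it is trivial
otherwise. Now \eqref{3.7} and Lemma~\ref{Le.patch}, applied in both directions, give
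\eqref{4.3}.

For \eqref{4.4}, one deficiency is zero. To bound the other, simulate the extra observation by
adding independent noise of level $T^{-1/2}$ to $f_{j+1}(X)$. If $f_{j+1}$ is built from
$\alpha,\nu,\epsilon$, then
$$
|f_{j+1}(X)-f_{j+1}(\theta)|\le\sup|\alpha|\,|(\nu,X-\theta)|+\epsilon|\alpha(X)-\alpha(\theta)|\,.
$$
The mean of the right-hand side is at most $(\gamma T)^{-1/2}s(f_{j+1})$, and \eqref{2.6}
applies.
\end{proof}

The twists will be supplied by the following lemma, proved in Appendix~\ref{A.3}.

\begin{lemma}\label{Le.dec}
Let $R(\theta)$, $\theta\in\Theta$, be a continuous field of nonnegative operators with
$R=P_nRP_n$, and let $\eta>0$. There are finitely many elementary pairs $(\alpha_i,\nu_i)$ with
$\nu_i\in P_n\cL_2$ and $\sup|\alpha_i|\le\eta$ such that
$$
\sup_\Theta\Bigl\|R-\sum_i\alpha_i^2\,\nu_i\otimes\nu_i\Bigr\|_\HS\le\eta\,.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Th.3}]
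Let $\eta>0$. By \eqref{3.6} and compactness, $\sup_W\|Q_S-P_nQ_SP_n\|_\HS\le\eta$ for some $n$.
With $A^2=\gamma P_n+I-P_n$ we have
$$
G-A^2=P_n(G-\gamma I)P_n+(Q-P_nQP_n)\,.
$$
Apply Lemma~\ref{Le.dec} to the first term and twist all the resulting pairs with a small
scale. By \eqref{4.1} the residual in \eqref{4.2} has norm at most $3\eta$. So \eqref{4.3}
gives a map whose limiting distance from $\cE_T$ is at most $6\eta/\gamma$. It remains to let
$\eta$ tend to zero sufficiently slowly with $T$.
\end{proof}

\subsection{Fixed transform}

We now prove Theorem~\ref{Th.1}. Twists only add information, so to iterate the construction
we must keep the residual positive. This is where $k>1/4$ is used. Fix
$$
1/4<\kappa<s<\min(k,1/2)
$$
and define $K$ by $K\phi_j=j^{-2\kappa}\phi_j$. Then $\|K\|_\HS<\infty$. In
Appendix~\ref{A.4} we show that
\begin{equation}\label{4.5}
|(Q_Sv,v)|\le C\|v\|^2_{-s}\,,\qquad S\in W,\ v\in\cL_2\,.
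\end{equation}

Call a field $R$ on $\Theta$ {\it admissible} if $R=K^{1/2}MK^{1/2}$, where $M-I$ is a norm
continuous field of compact self-adjoint operators and $M\ge c_RI$ for some $0<c_R\le1$.
For fixed $n$, admissibility is preserved by adding a sufficiently small continuous
self-adjoint field $R'$ with $R'=P_nR'P_n$.

We first find an admissible initial residual. Let $\tilde Q_S=K^{-1/2}Q_SK^{-1/2}$. By
\eqref{4.5},
$$
\|\tilde Q_S-P_n\tilde Q_SP_n\|_\op\le Cn^{\kappa-s}\,.
$$
So $\tilde Q_S$ is compact and, by \eqref{3.6}, norm continuous in $S$. Take
$A^2=\gamma P_n+(I-P_n)(I-K)$. For large $n$ we have $A^2\ge\gamma I$ and
$$
R_0=G-A^2=P_n(G-\gamma I)P_n+(I-P_n)K+(Q-P_nQP_n)\ge\frac\gamma2\,K\,.
$$
Also $R_0=K+Q+P_n((1-\gamma)I-K)$. Hence $R_0$ is admissible. We fix this $A$.

\begin{lemma}\label{Le.step}
Let $R$ be admissible and $\eta>0$. There are finitely many elementary pairs and a number
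$\bar\epsilon>0$ with the following property. For any scales $\epsilon_i\le\bar\epsilon$, the
corresponding twists $f_i$ have size at most $\eta$, and the field $R-\sum Df_i^*Df_i$ is
admissible and has Hilbert--Schmidt norm at most $\eta$ on $\Theta$.
\end{lemma}

\begin{proof}
The operators $M(\theta)-I$ form a compact set of compact operators. Hence
$M=P_nMP_n+(I-P_n)+o(1)$ in operator norm as $n\to\infty$, uniformly on $\Theta$. For
$0<\lambda<1$ put
$$
M'=M-(1-\lambda)P_nMP_n=\lambda P_nMP_n+(I-P_n)+o(1)\,.
$$
For large $n$ we have $M'\ge(\lambda c_R/2)I$, so
$$
R'=K^{1/2}M'K^{1/2}=R-(1-\lambda)P_nRP_n
$$
is admissible. The inequality $\|K^{1/2}NK^{1/2}\|_\HS\le\|N\|_\op\|K\|_\HS$ gives
$$
\|R'\|_\HS\le\bigl(\lambda\sup_\Theta\|M\|_\op+o(1)\bigr)\|K\|_\HS+\|(I-P_n)K\|_\HS\,.
$$
Choose $\lambda$, and then $n$, so that this is at most $\eta/3$.

Apply Lemma~\ref{Le.dec} to $(1-\lambda)P_nRP_n$, with accuracy at most $\eta/3$. The error is
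supported on $P_n\cL_2$, so $R-\sum\alpha_i^2\nu_i\otimes\nu_i$ is admissible if the accuracy is
small enough. By \eqref{4.1} it remains to subtract
$\sum\epsilon_i^2\nabla\alpha_i\otimes\nabla\alpha_i$. This field is supported on a fixed finite
set of coordinates and tends to zero uniformly with $\bar\epsilon$. The second term in each
size $s(f_i)$ also tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.1}]
We build twists $f_1,f_2,\ldots$ in finite groups. The $l$-th group comes from
Lemma~\ref{Le.step} with $\eta=1/l$, applied to the residual left by the preceding groups.
Whatever permitted scales we choose, $0\le R_{j+1}\le R_j$ for all $j$, and therefore
$$
r_j:=\sup_\Theta\|R_j\|_\HS\to0\,,\qquad s(f_j)\to0\,.
$$
The scales are chosen one at a time. Once $f_1,\ldots,f_j$ are fixed, use \eqref{4.3} to select
$T_j\ge T_{j-1}+1$, with $T_0=1$, such that
\begin{equation}\label{4.6}
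\Delta(\cE_T,\cG_T(\Phi^{j}))\le2r_j/\gamma+1/j\quad\mbox{for all }T\ge T_j\,.
\end{equation}
Then take a permitted scale $\epsilon_{j+1}\le2^{-j}T_j^{-1/2}$. Since $|f_j|\le\epsilon_j$, the
map
$$
\Phi=(A\theta,f_1(\theta),f_2(\theta),\ldots)
$$
takes values in a separable Hilbert space, which we identify with $\cL_2$.

Let $T_j\le T<T_{j+1}$. The twists after the $(j+1)$-th are hidden by the noise, because
$$
T\sum_{i\ge j+2}|f_i|^2\le\sum_{i\ge j+2}4^{1-i}\le4^{-j}\,.
$$
By \eqref{2.6}, $\Delta(\cG_T(\Phi^{j+1}),\cG_T(\Phi))\le2^{-j}$. Adding \eqref{4.4} and
\eqref{4.6}, we obtain
$$
\Delta(\cE_T,\cG_T(\Phi))\le2r_j/\gamma+1/j+\gamma^{-1/2}s(f_{j+1})+2^{-j}\,.
$$
This proves \eqref{2.4}.

Finally, $\sum_{i>j}Df_i^*Df_i=R_j\to0$ uniformly on $\Theta$. So the differentials of $\Phi^{j}$
with respect to $S$ converge in operator norm, uniformly on the convex set $W$. Their limit is
a continuous differential of $\Phi$ on $W$, and
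$\|D\Phi(S)h\|=\|\Lambda_SD\theta(S)h\|$. By \eqref{3.5} this is \eqref{2.5}.
\end{proof}

\section{Lower bound}

This section is devoted to Theorem~\ref{Th.2}. Let $k\le1/4$, and suppose that
\begin{equation}\label{5.1}
\Delta(\cE_T,\cG_T(\Phi))\to0
\end{equation}
for some $\Phi$ along some sequence $T\to\infty$. Below, $T$ runs through this sequence.
We first show that $\Phi$ cannot increase the Fisher distance.

\begin{lemma}\label{Le.len}
Let $(S^t)_{0\le t\le1}$ be a path in $W$, continuously differentiable in $\cL_2$. Under
\eqref{5.1},
$$
\|\Phi(S^1)-\Phi(S^0)\|^2\le\int_0^1\!\!\int_0^1(\partial_tS^t)^2\,q_{S^t}\,\d x\,\d t\,.
$$
\end{lemma}

\begin{proof}
Let $n=[\sqrt T]$, $\bar S=S^{i/n}$ and $S=S^{(i+1)/n}$. For large $T$ we have
$S\in U_T(\bar S)$. The total variation distance between two laws of an experiment changes by
at most $2\Delta$ when we pass to an experiment at distance $\Delta$. So
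Proposition~\ref{Pr.loc}, \eqref{5.1} and \eqref{2.6} give, uniformly in $i$,
$$
\vartheta\bigl(\sqrt T\|\Phi(S)-\Phi(\bar S)\|\bigr)
=\vartheta\bigl(\sqrt T\|\psi_{\bar S}(S-\bar S)\|\bigr)+o(1)\,.
$$
The argument on the right is bounded, and $\vartheta$ is continuous and strictly increasing.
Hence
$$
\|\Phi(S)-\Phi(\bar S)\|=\|\psi_{\bar S}(S-\bar S)\|+o(1/n)\,.
$$
Sum over $i$, let $T\to\infty$ and apply the Cauchy--Schwarz inequality.
\end{proof}

We now construct a parametric family. Put $q_0=q_{S_0}$ and $m=[T^{2/3}]$, and divide
$[1/3,2/3]$ into $m$ equal cells. Fix a nonzero smooth function with compact support in $(0,1)$
and with zero integral. Let $g_i$ be its copy rescaled to the $i$-th cell and normalized by
$\int g_i^2q_0=1$. For $\sigma\in[-1,1]^m$ set
$$
S_\sigma=S_0+\beta T^{-1/2}\sum_{i=1}^m\sigma_ig_i\,.
$$
We have $\|S_\sigma-S_0\|^2\le C\beta^2m/T$ and $\|S_\sigma-S_0\|_1^2\le C\beta^2m^3/T$. By
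interpolation,
$$
\|S_\sigma-S_0\|_k^2\le\|S_\sigma-S_0\|_{1/4}^2\le C\beta^2m^{3/2}/T\le r/4
$$
for a small $\beta>0$, which is fixed from now on. Since each $g_i$ has zero integral,
\begin{equation}\label{5.2}
d(S_\sigma,S_0)\le C(Tm)^{-1/2}\le\min(\rho_T,1/m)
\end{equation}
for large $T$. The functions $\psi_{S_0}g_i$ are orthonormal. So by Proposition~\ref{Pr.loc}
and \eqref{5.1}, the following two experiments with parameter $\sigma\in\{-1,1\}^m$ are
asymptotically equivalent:
\begin{equation}\label{5.3}
\cN(\beta\sigma,I_m)\qquad\mbox{and}\qquad
\cN(\mu_\sigma,I)\,,\quad\mu_\sigma=\sqrt T\,\Phi(S_\sigma)\,.
\end{equation}

To shorten the path between two vertices, we lower the ergodic density on $[1/3,2/3]$ along the
way. Take a smooth $\chi$ with compact support in $(0,1)$ such that $0\le\chi\le1$ and $\chi=1$
on $[1/3,2/3]$. Put
$$
g_0=-\frac{\dot\chi}{2(1-\int\chi q_0)}\,.
$$
On $[1/3,2/3]$ the function $g_0$ vanishes and, by \eqref{2.3}, the derivative of $\ln q_S$ at
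$S_0$ in the direction $g_0$ equals $-1$. For vertices $\sigma,\sigma'$ and small $\lambda\ge0$,
the path
$$
S^t=(1-t)S_\sigma+tS_{\sigma'}+\lambda t(1-t)g_0
$$
lies in $W$. By \eqref{5.2},
$$
q_{S^t}/q_0=1-\lambda t(1-t)+O(\lambda^2+1/m)\quad\mbox{on }[1/3,2/3]\,.
$$
Let
$$
a=\int(S_{\sigma'}-S_\sigma)^2q_0=\beta^2|\sigma-\sigma'|^2/T\,,
$$
where $|\cdot|$ is the Euclidean norm; note that $a\le4\beta^2m^{-1/2}$. Since
$(S_{\sigma'}-S_\sigma)g_0=0$, Lemma~\ref{Le.len} gives
$$
\|\Phi(S_\sigma)-\Phi(S_{\sigma'})\|^2\le a\,(1-\lambda/6+C/m)+C\lambda^2\,.
$$
We choose $\lambda=a/(12C)$ and multiply by $T\asymp m^{3/2}$. For all vertices this gives
\begin{equation}\label{5.4}
\|\mu_\sigma-\mu_{\sigma'}\|^2\le\beta^2(1+C/m)|\sigma-\sigma'|^2
-c\,m^{-3/2}|\sigma-\sigma'|^4\,.
\end{equation}
A cube contracted in this way has lost a detectable amount of information, as we show in
Appendix~\ref{A.5}.

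\begin{lemma}\label{Le.cube}
Let $\beta,c,C>0$ be fixed. Suppose that, along a sequence $m\to\infty$, points $\mu_\sigma$ of
a Hilbert space, $\sigma\in\{-1,1\}^m$, satisfy \eqref{5.4}. Then there are no Markov kernels
$\Pi_m$ such that
$$
\max_\sigma\|\Pi_m\cN(\mu_\sigma,I)-\cN(\beta\sigma,I_m)\|_\TV\to0\,.
$$
\end{lemma}

This contradicts the equivalence of the experiments \eqref{5.3}, and Theorem~\ref{Th.2}
follows.\qed

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{Pr.lt}}\label{A.1}

We use the classical martingale representation of the local time estimator (see \cite{Ku}).
Write $q=q_S$, let $F$ be its distribution function, and put
$$
p_x(u)=2q(x)\,\frac{\Chi_{\{u>x\}}-F(u)}{q(u)}\,,\qquad x\in[0,1],\ u\in\bbr\,.
$$
The distribution $\frac12\dot p_x+Sp_x$ is the unit mass at $x$ minus the constant $q(x)$.
The It\^o--Tanaka formula gives
\begin{equation}\label{A1}
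Te_T(x)=\int_{y_0}^{y_T}p_x(u)\,\d u-\int_0^Tp_x(y_t)\,\d w_t\,.
\end{equation}
By \eqref{2.1}, $F/q$ is bounded on $(-\infty,1]$ and $(1-F)/q$ is bounded on $[0,\infty)$,
uniformly over $W$. Hence, for $x<x'$,
$$
|p_x|\le C\,,\qquad|p_x-p_{x'}|\le C|x-x'|^{1/2}+C\Chi_{(x,x']}\,.
$$
Choose $b>1$ such that $uS_0(u)\le0$ for $|u|\ge b$. It\^o's formula for $(|u|-b)_+^2$, and then
for $(|u|-b)_+^4$, gives $\E_Sy_T^4\le CT^2$. So \eqref{A1} and the Burkholder inequality imply
$\E_Se_T^4(x)\le CT^{-2}$. In particular $\E_S\ell_T^2(x)\le CT^2$.

For the increments, the same argument gives
$$
T^4\,\E_S(e_T(x)-e_T(x'))^4\le C|x-x'|^2T^2+C\,\E_S\Bigl(\int_x^{x'}\ell_T\Bigr)^2
\le C|x-x'|^2T^2\,.
$$
The bound for $|e_T|_\infty$ follows from Kolmogorov's criterion in its moment form
\cite[Ch.~I, Theorem 2.1]{ReYo}.\qed

\subsection{Proof of Lemma~\ref{Le.patch}}\label{A.2}

Let $2^{p-1}<T\le2^p$. For a function $F$ on $[0,1]$, let ${\bf c}(F)\in\bbr^{2^p+1}$ be the
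vector of its first Faber--Schauder coefficients. These are $F(0)$, $F(1)-F(0)$, and the numbers
$$
F\Bigl(\frac{u+u'}2\Bigr)-\frac{F(u)+F(u')}2
$$
for the dyadic intervals $[u,u']$ of length $2^{-i}$, $0\le i<p$. If $F$ is H\"older of order
$1/2$ with constant $C$, then
\begin{equation}\label{A2}
|F|_\infty\le(p+2)|{\bf c}(F)|_{\max}+CT^{-1/2}\,,
\end{equation}
where $|\cdot|_{\max}$ is the largest modulus of a coordinate. By \eqref{3.8}, each level $i$
contributes at most $C/T$ to $\E_S|{\bf c}(\hat F)-{\bf c}(F_S)|^2$. This expectation is
therefore at most $CT^{-1}\ln T$.

Put $\omega=T^{-1/2}\ln T$ and $z={\bf c}(\hat F)+\omega\zeta$, with an independent standard
normal vector $\zeta$. By \eqref{2.6}, the joint law of the data and $z$ is within
$C(\ln T)^{-1/2}$ in total variation of the law under which
$z\sim\cN({\bf c}(F_S),\omega^2I)$ is independent of the data. We may therefore work under the
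latter law. There $|z-{\bf c}(F_S)|_{\max}\le\omega\ln T$ with probability tending to one.

Let $\bar S(z)$ minimize $|z-{\bf c}(F_{\bar S})|_{\max}$ over a finite $T^{-1/2}$-net of
$(W,d)$. On the event just described, \eqref{3.2} and \eqref{A2} give
$$
d(S,\bar S(z))\le CT^{-1/2}\ln^3T\le\rho_T
$$
for large $T$. For each point $\bar S$ of the net choose a kernel attaining
$\delta_{\bar S}(\cF_T,\cF'_T)$ up to $1/T$. Apply to the data the kernel attached to
$\bar S(z)$. Since $z$ is independent of the data, the error is at most
$\sup_{\bar S}\delta_{\bar S}(\cF_T,\cF'_T)+o(1)$, uniformly in $S$.\qed

\subsection{Proof of Lemma~\ref{Le.dec}}\label{A.3}

On the compact set $\Theta$ the field $R$ is uniformly continuous and $P_N\theta\to\theta$
uniformly. So there are $N\ge n$ and $\varrho>0$ such that
$\|R(\theta)-R(\theta')\|_\HS\le\eta$ whenever $\|P_N(\theta-\theta')\|\le\varrho$.

Cover $P_N\Theta$ by finitely many open balls of radius $\varrho$ centred at points
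$P_N\theta^l$, $\theta^l\in\Theta$. Choose smooth functions $\chi_l$, compactly supported in
these balls, with $\sum\chi_l^2=1$ on $P_N\Theta$. Then $\sum\chi_l^2(P_N\theta)R(\theta^l)$ is
within $\eta$ of $R(\theta)$. Diagonalizing each $R(\theta^l)$ puts this sum in the required
form. Finally, replace each pair $(\alpha,\nu)$ by $J$ copies of $(\alpha/\sqrt J,\nu)$, with
$J$ large.\qed

\subsection{Proof of inequality \eqref{4.5}}\label{A.4}

We use standard facts on Sobolev spaces of an interval (see \cite[Section 1.4]{Gr}). Let
$0<s<1/2$. The norm of $H^s(0,1)$ is equivalent to $\|\cdot\|_s$, since no boundary conditions
arise below $1/2$. The space $H^{1-s}(0,1)$ embeds in $C[0,1]$, and multiplication is continuous
from $H^s\times H^{1-s}$ to $H^s$.

Let $\varphi=V_Sv$. Integrating the Fourier series of $v$, we write
$\varphi(x)=c_0+(v,\phi_1)x+\tilde\varphi(x)$ with $\|\tilde\varphi\|_{1-s}\le C\|v\|_{-s}$.
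Since $\M(\psi_S\varphi)=0$, the function $\varphi$ has a zero. So
$|c_0|\le|(v,\phi_1)|+|\tilde\varphi|_\infty$, and
$\|\varphi\|_{H^{1-s}}\le C\|v\|_{-s}$.

The restrictions to $[0,1]$ of the drifts in $W$ are bounded in $H^s$. Hence
$\|S\varphi\|_s\le C\|v\|_{-s}$. By \eqref{3.4},
$$
|(Q_Sv,v)|\le2|(S\varphi,v)|+\|S\varphi\|^2
\le2\|S\varphi\|_s\|v\|_{-s}+\|S\varphi\|_s^2\le C\|v\|_{-s}^2\,,
$$
as required.\qed

\subsection{Proof of Lemma~\ref{Le.cube}}\label{A.5}

By sufficiency we may assume that the Hilbert space has finite dimension. Put
$\Q_\sigma=\cN(\mu_\sigma,I)$, $\bar\Q=2^{-m}\sum_\sigma\Q_\sigma$ and
$\beta_m^2=\beta^2(1+C/m)$. Let $i(\beta)<\ln2$ be the mutual information between a symmetric
sign $\sigma_1$ and $\beta\sigma_1+\cN(0,1)$.

We use the identity of \cite{GuShVe}: for a bounded random vector $X$ and independent standard
normal noise $\xi$, the derivative in $u$ of the mutual information $\I(X;\sqrt uX+\xi)$ is half
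the minimal mean square error of $X$. It implies $i(\beta_m)\le i(\beta)+O(1/m)$.

\medskip
{\it Step 1: loss of information on large sets.}
Let $\sigma$ be uniform on a set $\cA\subset\{-1,1\}^m$ with at least $2^m/m$ elements. We show
that for large $m$
\begin{equation}\label{A3}
\I(\sigma;\mu_\sigma+\xi)\le m\,i(\beta)-3c_1\sqrt m\,,
\end{equation}
with $c_1>0$ independent of $\cA$. That a contraction cannot increase this information is known
\cite{AiLi}. We need a quantitative form.

Let $Y_t$ be the vector $(\sqrt{1-t}\,\beta_m\sigma,\sqrt t\,\mu_\sigma)$ observed in unit noise,
and let $\I_t=\I(\sigma;Y_t)$. Let $\sigma'$ be a conditionally independent copy of $\sigma$
given $Y_t$. Apply the identity above to each component of $Y_t$, conditionally on the other.
With \eqref{5.4} this gives
\begin{equation}\label{A4}
\frac{\d\I_t}{\d t}
=\frac14\,\E\bigl(\|\mu_\sigma-\mu_{\sigma'}\|^2-\beta_m^2|\sigma-\sigma'|^2\bigr)
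\le-\frac{c}{4m^{3/2}}\bigl(\E|\sigma-\sigma'|^2\bigr)^2\,.
\end{equation}
In particular $\I_t\le\I_0$. Also $\I_0\le m\,i(\beta_m)$, because the noise coordinates are
independent and the symmetric law maximizes the information in each of them.

Put $p_t=\E|\sigma-\sigma'|^2/(4m)$, the mean fraction of coordinates at which $\sigma$ and
$\sigma'$ differ. Let ${\bf H}$ denote entropy and ${\bf h}$ the binary entropy function. Then
$$
m\,{\bf h}(p_t)\ge{\bf H}(\sigma|\sigma')\ge{\bf H}(\sigma|Y_t)
\ge m\ln2-\ln m-m\,i(\beta_m)\,.
$$
So $p_t$ is bounded away from zero for large $m$, uniformly in $t$ and $\cA$. Integrating
\eqref{A4} over $[0,1]$ proves \eqref{A3}.

\medskip
{\it Step 2: loss of information at most vertices.}
Let $D(\sigma)$ be the Kullback--Leibler divergence of $\Q_\sigma$ from $\bar\Q$, and let
$$
\cA=\{\sigma:\,D(\sigma)>m\,i(\beta)-2c_1\sqrt m\}\,.
$$
Suppose $\cA$ has at least $2^m/m$ elements. Then $m\bar\Q$ dominates the average of the laws
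$\Q_\sigma$ over $\cA$. The average of $D$ over $\cA$ is thus at most the left-hand side of
\eqref{A3} plus $\ln m$. For large $m$ this contradicts the definition of $\cA$. From now on
$\sigma$ is uniform on the whole cube, and we have shown that
\begin{equation}\label{A5}
\P\bigl(D(\sigma)>m\,i(\beta)-2c_1\sqrt m\bigr)\le1/m\,.
\end{equation}

Let $Y=\mu_\sigma+\xi$ and
$$
\iota=\ln\frac{\d\Q_\sigma}{\d\bar\Q}(Y)
=-\ln\Bigl(2^{-m}\sum_{\sigma'}
e^{(\xi,\mu_{\sigma'}-\mu_\sigma)-\|\mu_{\sigma'}-\mu_\sigma\|^2/2}\Bigr)\,.
$$
Given $\sigma$, this variable has mean $D(\sigma)$ and is a Lipschitz function of $\xi$ with
constant $2\beta_m\sqrt m$. By the Gaussian Poincar\'e inequality,
\begin{equation}\label{A6}
\zeta_m=\frac{\iota-D(\sigma)}{\sqrt m}\quad\mbox{satisfies}\quad
\E\zeta_m=0\,,\quad\E\zeta_m^2\le4\beta_m^2\,.
\end{equation}

\medskip
{\it Step 3: contradiction.}
Suppose the kernels exist, and let $X$ be obtained from $Y$ by $\Pi_m$. Let $\jmath(\sigma,x)$
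be the logarithm of the density of $\cN(\beta\sigma,I_m)$ with respect to the uniform mixture of
these laws. If $X$ had exactly the conditional law $\cN(\beta\sigma,I_m)$, then
$\jmath(\sigma,X)$ would be a sum of $m$ i.i.d.\ square integrable variables with mean
$i(\beta)$. Hence there is a centred normal variable $\zeta$ such that, for every $z\in\bbr$,
\begin{equation}\label{A7}
\P(\jmath(\sigma,X)>u_m)\to\P(\zeta>z)\,,\qquad u_m=m\,i(\beta)+z\sqrt m\,.
\end{equation}

Let $\P^\otimes$ be the product of the laws of $\sigma$ and of $(Y,X)$. The density of the true
joint law with respect to $\P^\otimes$ is $e^\iota$. Since
$2^{-m}\sum_\sigma e^{\jmath(\sigma,x)}=1$ for every $x$, we have
$\P^\otimes(\jmath>u_m)\le e^{-u_m}$. Therefore
$$
\P(\jmath>u_m)\le\P(\iota>u_m-\ln m)+\frac{e^{u_m}}m\,\P^\otimes(\jmath>u_m)
\le\P(\iota>u_m-\ln m)+\frac1m\,.
$$
Together with \eqref{A5} and \eqref{A7}, this gives
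$$
\liminf_{m\to\infty}\P(\zeta_m>z+c_1)\ge\P(\zeta>z)\quad\mbox{for all }z\,.
$$
By \eqref{A6} the sequence $(\zeta_m)$ has a weak limit point, and this limit has mean zero.
By the last display the limit stochastically dominates $\zeta+c_1$, whose mean is $c_1>0$.
This contradiction proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem{AiHuSh} A\"{\i}d\'ekon, E., Hu, Y. and Shi, Z. (2024) An infinite-dimensional
representation of the Ray--Knight theorems. {\it Sci. China Math.} {\bf 67}.

\bibitem{AiLi} Aishwarya, G. and Li, D. (2024) The Kneser--Poulsen phenomena for entropy.
Preprint.

\bibitem{BrLo} Brown, L.D. and Low, M.G. (1996) Asymptotic equivalence of nonparametric
regression and white noise. {\it Ann. Statist.} {\bf 24}, 2384--2398.

\bibitem{BrZh} Brown, L.D. and Zhang, C.-H. (1998) Asymptotic nonequivalence of nonparametric
experiments when the smoothness index is $1/2$. {\it Ann. Statist.} {\bf 26}, 279--287.

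\bibitem{DaRe1} Dalalyan, A. and Rei\ss, M. (2006) Asymptotic statistical equivalence for scalar
ergodic diffusions. {\it Probab. Theory Related Fields} {\bf 134}, 248--282.

\bibitem{DaRe2} Dalalyan, A. and Rei\ss, M. (2007) Asymptotic statistical equivalence for ergodic
diffusions: the multidimensional case. {\it Probab. Theory Related Fields} {\bf 137}, 25--47.
arXiv:math/0505053.

\bibitem{DeHo} Delattre, S. and Hoffmann, M. (2002) Asymptotic equivalence for a null recurrent
diffusion. {\it Bernoulli} {\bf 8}, 139--174.

\bibitem{GaPe} Galtchouk, L. and Pergamenshchikov, S. (2008) Adaptive sequential estimation for
ergodic diffusion processes in quadratic metric. Part 2: Asymptotic efficiency.
arXiv:0804.1715.

\bibitem{GeLaNu} Genon-Catalot, V., Lar\'edo, C. and Nussbaum, M. (2002) Asymptotic equivalence
of estimating a Poisson intensity and a positive diffusion drift. {\it Ann. Statist.} {\bf 30},
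731--753.

\bibitem{GoNuZh} Golubev, G.K., Nussbaum, M. and Zhou, H.H. (2010) Asymptotic equivalence of
spectral density estimation and Gaussian white noise. {\it Ann. Statist.} {\bf 38}, 181--214.

\bibitem{GrNu} Grama, I. and Nussbaum, M. (1998) Asymptotic equivalence for nonparametric
generalized linear models. {\it Probab. Theory Related Fields} {\bf 111}, 167--214.

\bibitem{Gr} Grisvard, P. (1985) {\it Elliptic Problems in Nonsmooth Domains.} Pitman.

\bibitem{GuShVe} Guo, D., Shamai, S. and Verd\'u, S. (2005) Mutual information and minimum
mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} {\bf 51}, 1261--1282.

\bibitem{KaSh} Karatzas, I. and Shreve, S.E. (1991) {\it Brownian Motion and Stochastic
Calculus}, 2nd ed. Springer.

\bibitem{Ku} Kutoyants, Yu.A. (2004) {\it Statistical Inference for Ergodic Diffusion Processes.}
Springer.

\bibitem{LC} Le Cam, L. (1986) {\it Asymptotic Methods in Statistical Decision Theory.} Springer.

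\bibitem{Na} Nash, J. (1954) $C^1$ isometric imbeddings. {\it Ann. of Math.} {\bf 60}, 383--396.

\bibitem{Nu} Nussbaum, M. (1996) Asymptotic equivalence of density estimation and Gaussian white
noise. {\it Ann. Statist.} {\bf 24}, 2399--2430.

\bibitem{ReYo} Revuz, D. and Yor, M. (1999) {\it Continuous Martingales and Brownian Motion},
3rd ed. Springer.

\end{thebibliography}

\end{document}
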